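\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ind}{\mathbf 1}

\title{Can Limited Mobility Bias Be Removed\\ When Firm Effects Do Not Add Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Corrections for limited mobility bias assume that the mean wage change of movers between any two firms is a difference of firm effects. This restriction has been tested and rejected. We drop it, allow the number of movers per firm to stay bounded, and study the variance of the population least squares firm effects and their covariance with firm characteristics. The standard estimators are then inconsistent, and the leave-out estimator of the variance can have a negative limit. Consistent estimation is nevertheless possible on well-connected networks in which movers greatly outnumber labor markets. With $N$ movers and at least $d$ expected movers per firm, the minimax error is $\exp\{-\Theta(\sqrt{d\log N})\}$ for $2\le d\le\log N$. This rate is slow, but the obstacle disappears once movers are weighted by their chance of surviving the usual restriction to a connected set. For that estimand we give an estimator that converges at the root-$N$ rate up to logarithms, together with valid confidence intervals. Both estimators use walks on the observed network that reproduce the distribution of paths in the unobserved population network.
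\end{abstract}

\section{Introduction}

Regressions of wages on worker and firm fixed effects, introduced by Abowd, Kramarz and Margolis (1999, AKM), are the main source of evidence on how much pay differs across employers. Most firms are linked to others by only a few movers, so the dispersion of the estimated effects overstates that of the true ones. This limited mobility bias is large (Bonhomme et al., 2023), and it is now routine to correct for it following Andrews et al.\ (2008) or Kline, Saggio and S{\o}lvsten (2020, KSS).

The corrections assume that firm effects add up: mean wage changes must sum to zero around every cycle of moves. Huang, Lamadon, Mogstad, Shaikh and Wilhelm (2026, HLMSW) reject this cycle condition in the Italian data used by KSS. They also show that without it, a contrast of population AKM effects is an average of wage changes summed along paths of the population mobility network. Their analysis of the AKM estimand treats that network as known. In their sample it is seen through about 164,000 movers spread over 42,000 firms.

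This leaves three questions. First, do the standard estimators still recover the AKM estimand when the cycle condition fails? Second, if not, how accurately can any estimator recover it? Third, is there a version of the estimand that permits estimation and inference at the usual rate? We answer them for the variance of the firm effects and their covariance with firm characteristics, which include industry premia, size premia and sorting.

The answer to the first question is no. The least squares contrast between two very large firms can converge to a number of the wrong sign, and the KSS estimator of a variance can converge to a negative number (Proposition~\ref{prop:fail}). Limited mobility thus biases even linear summaries of the firm effects, for which no correction is normally made.

Our answer to the second question is a minimax theorem. Suppose that there are $N$ movers and each firm expects at least $d$ of them. Under conditions on the network, the smallest attainable worst-case error lies between $\exp(-C\sqrt{d\log N})$ and $\exp(-c\sqrt{d\log N})$ (Theorem~\ref{thm:minimax}). Two expected movers per firm therefore suffice for consistency, with no restriction on wage changes beyond boundedness and no grouping of firms. A polynomial rate, however, requires a number of movers per firm of order $\log N$.

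The answer to the third question is yes. Researchers already discard the movers outside the leave-one-out connected set. Consider the population regression that weights each mover by the chance of surviving this restriction. We construct an estimator of its variance components that converges at the root-$N$ rate, up to logarithms, with bounded mobility (Theorem~\ref{thm:rate}). We also give confidence intervals (Theorem~\ref{thm:ci}). The two estimands differ by an amount that is exponentially small in $d$.

The positive results rest on one construction. Arrange the movers of each firm in a random circular order, and walk through the data by arriving with one mover and leaving with the next. These walks have nearly the same distribution as walks that draw fresh movers from the population at every firm (Theorem~\ref{thm:sample}). The error is governed by the effective number of labor markets per mover, and the number of firms does not enter.

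Earlier theory for sparse mobility networks maintains the additive model (Jochmans and Weidner, 2019; KSS; Kline, 2025; He and Robin, 2026) or relaxes it by grouping firms (Bonhomme, Lamadon and Manresa, 2019). Kwon and Pecenco (2026) allow the cycle condition to fail and bound causal effects under a sign restriction on selection. For general misspecified regressions, Chang, Kuchibhotla and Rinaldo (2023) require the number of regressors to be a vanishing fraction of the sample size. Kong and Valiant (2018) allow many more regressors by averaging over chains of distinct observations, an idea related to ours, but their guarantees for an unknown design assume a linear model. Theorem~\ref{thm:minimax} adapts to networks the methods that Wu and Yang (2019) developed for counting unseen species.

Section~\ref{sec:prelim} defines the estimands, and Section~\ref{sec:fail} examines the standard estimators. Section~\ref{sec:paths} introduces the walks. Sections~\ref{sec:minimax} and~\ref{sec:rootn} answer the second and third questions. All proofs are in the appendix.

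\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Movers.} There are two periods and $K$ firms. We observe $N$ independent draws $(O_i,D_i,Y_i)$ from a distribution $P$ of movers. Here $O_i\ne D_i$ are the origin and destination, and $Y_i$ is the wage change net of a time trend that we take as given. Both $K$ and $P$ may vary with $N$. Let
\[
A_{jk}:=N\,P\bigl\{\{O,D\}=\{j,k\}\bigr\},\qquad d_j:=\sum_kA_{jk},
\]
so that $d_j$ is the expected number of movers into or out of firm $j$. The \emph{oriented wage change} from $j$ to $k$ is $Y$ for a move from $j$ to $k$ and $-Y$ for a move from $k$ to $j$. Let $H_{jk}$ be its distribution given $\{O,D\}=\{j,k\}$, and $\mu_{jk}$ its mean.

\medskip\noindent{\bf The AKM estimand.} The AKM estimand $\alpha\in\mathbb R^K$ minimizes $E(Y-a_D+a_O)^2$ over $a$.\footnote{If the trend is the intercept of the regression in HLMSW, then $\alpha$ is their AKM estimand. Kline (2024) also takes the trend as given.} Firm effects \emph{add up} if $E[Y\mid O,D]=\alpha_D-\alpha_O$. We do not assume this. Given known firm weights $\omega_j\ge0$ that sum to one and known characteristics $x_j\in[-1,1]$, the targets are
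\[
V:=\var_\omega(\alpha),\qquad \Gamma:=\cov_\omega(x,\alpha).
\]
We write $\theta$ for either. Industry and size premia are linear combinations of such covariances. If $x_j$ is the mean log wage at firm $j$, then $\Gamma-V$ is the covariance of worker and firm effects.

\medskip\noindent{\bf The connected-set estimand.} Let $q\in[0,1]^K$ be the largest solution of
\[
q_j=1-e^{-s_j},\qquad s_j:=\sum_kA_{jk}q_k,
\]
and let $p_j:=1-(1+s_j)e^{-s_j}$. In the branching-process approximation to a sparse network, $q_j$ is the probability that firm $j$ lies in the largest connected set. Likewise, $p_j$ is the probability that it lies in the leave-one-out connected set, and $q_jq_k$ is the probability that a mover between $j$ and $k$ does.\footnote{See Bollob\'as, Janson and Riordan (2007) and Riordan (2008). This interpretation is not used in any proof.} Let $\alpha^*$ minimize $E[q_Oq_D(Y-a_D+a_O)^2]$, a reweighted regression of the kind studied by HLMSW. With $\omega_j^*:=\omega_jp_j/\sum_k\omega_kp_k$, set
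\[
V^*:=\var_{\omega^*}(\alpha^*),\qquad \Gamma^*:=\cov_{\omega^*}(x,\alpha^*),
\]
and write $\theta^*$ for either. If firm effects add up, then $\alpha^*=\alpha$ up to a constant.

\medskip\noindent{\bf The population network.} Let $T_{jk}:=A_{jk}/d_j$, and let $\gamma\in[0,2]$ be one minus the second largest eigenvalue of $T$. This is the population version of the connectivity measure of Jochmans and Weidner (2019). Define the \emph{effective number of labor markets} by
\[
r:=\tr(T^2)=\sum_{j,k}\frac{A_{jk}^2}{d_jd_k}\ge1 .
\]
It is the average, over movers, of the factor by which the flow between the mover's two firms exceeds the flow $d_jd_k/(2N)$ under random matching. If firms form $m$ markets of similar size, with random matching inside and between them, then $r=O(m)$ however many firms there are.

\begin{assumption}\label{ass}
For a constant $c_0\in(0,1/2]$: (i) $|Y|\le1$; (ii) $\gamma>0$; (iii) $q_j\ge c_0$ for all $j$; (iv) $d_j\ge c_0N\omega_j$ for all $j$.
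\end{assumption}

Part (ii) makes $\alpha$ and $\alpha^*$ unique up to a constant. Part (iii) holds whenever every $d_j\ge2$, because $1-e^{-1}>1/2$. With employment weights, part (iv) bounds turnover rates from below. There is no upper bound on firm size. Throughout, $c$ and $C$ are positive constants that depend only on $c_0$ and may change between uses, and $\|Z\|_2:=(EZ^2)^{1/2}$.

\section{The Standard Estimators Without the Cycle Condition}\label{sec:fail}

Let $\widehat\alpha$ be the least squares estimator on the leave-one-out connected set. The KSS estimator of a variance across firms is
\[
\widehat V_{\rm KSS}:=\var(\widehat\alpha)-\sum_iB_{ii}\,Y_i\,(Y_i-\widehat Y_{-i}).
\]
Here $\widehat Y_{-i}$ is the prediction of $Y_i$ from the other movers, and $B_{ii}$ is the variance across firms of $\partial\widehat\alpha/\partial Y_i$.

\begin{example}\label{ex}
Firms 1 and 2 are large and the other $K-2$ are small, with $N/(2K)\to d\ge2$. With probability $1/2$ a mover links the large firms, and the oriented wage change from 2 to 1 is $\delta\in[-1,1]$. Otherwise the mover links a uniformly chosen small firm to a uniformly chosen large one. The oriented change from a small firm is $1/2$ toward firm 1 and $-1/2$ toward firm 2. A fair coin sets the direction of every move.

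A path from 2 to 1 through a small firm sums to 1, so firm effects add up if and only if $\delta=1$. The network is benign, with $\gamma\ge1/2$ and $r\le3$. The small firms are identical, so both $\alpha$ and $\alpha^*$ have variance zero across them.
\end{example}

\begin{proposition}[inconsistency]\label{prop:fail}
In Example~\ref{ex}, let $h(w):=(w+4d\delta)/(w+4d)$. Then $\alpha_1-\alpha_2\to h(d)$ and $\alpha_1^*-\alpha_2^*\to h(d-de^{-d})$, whereas
\[
\widehat\alpha_1-\widehat\alpha_2\xrightarrow{p}h_0:=h(d-1+e^{-d}).
\]
For the equally weighted variance across the retained small firms,
\[
\widehat V_{\rm KSS}\xrightarrow{p}-\tfrac14h_0(1-h_0)\,E[1/Z\mid Z\ge2],\qquad Z\sim{\rm Poisson}(d).
\]
\end{proposition}

For $d=2$ and $\delta=-1/5$, the two population contrasts are about $0.04$ and $0.01$, while least squares converges to about $-0.05$. For $\delta=0$ the KSS limit is negative, so it is not the variance of any firm effects at all.

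The least squares bias arises because fitting the effect of a small firm uses up one of its movers. Paths through a firm with $Z\ge1$ movers receive expected weight proportional to $Z-1$ instead of $Z$. This is harmless when all paths have the same sum. Otherwise it leaves a bias of order $1/d$, even for firms whose own effects are estimated almost without noise.\footnote{One could instead define the target conditionally on the realized flows, as in Kwon and Pecenco (2026). With few movers that target retains the accidents of the sample. In Example~\ref{ex} it equals $\widehat\alpha$, and so assigns different effects to identical firms.}

\section{Sampling Paths from the Population Network}\label{sec:paths}

\subsection{A random path representation}

Let $Q_{jk}:=A_{jk}q_k/s_j$. For $R\in\{T,Q\}$, an \emph{$R$-path} from $j$ is a Markov chain started at $j$ with transition matrix $R$, in which a step from $k$ to $k'$ carries an independent draw from $H_{kk'}$. Fix an integer $L\ge1$. For a path whose first $L$ oriented wage changes are $y_1,\dots,y_L$, define the \emph{path score}
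\begin{equation}\label{eq:score}
S:=-\sum_{t=1}^L\Pr\{{\rm Binomial}(L,1/2)\ge t\}\,y_t .
\end{equation}

\begin{lemma}[random path representation]\label{lem:rep}
Suppose Assumption~\ref{ass} holds, and let $(R,a,\nu)$ be $(T,\alpha,\omega)$ or $(Q,\alpha^*,\omega^*)$. Let $a_j^L$ be the mean score of an $R$-path from $j$. Replacing $a$ by $a^L$ changes $\var_\nu(a)$ and $\cov_\nu(x,a)$ by at most $C\gamma^{-2}e^{-c\gamma L}$.
\end{lemma}

The lemma is the familiar series solution of a Poisson equation, and it parallels the signed path representation of HLMSW. It implies that two independent paths from firm $j$ give two independent measurements of its effect, whose product estimates the squared effect. The difficulty is that these paths belong to the population network, most of whose links are never observed.

\subsection{Walks on the observed network}

\begin{definition}[ports, walks and records]
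Give each firm a circle of circumference one. For each mover draw two independent uniform points, called \emph{ports}, one on the circle of the origin and one on that of the destination. A \emph{start} is a point $u$ on the circle of a firm $j$.

The \emph{forward walk} from $(j,u)$ travels clockwise until it meets a port, crosses to the other port of the same mover, and resumes clockwise from there. It stops after $M$ crossings. The \emph{backward walk} does the same counterclockwise. The \emph{record} lists the start and, for each crossing of each walk, the firms, the ports and the oriented wage change. If firm $j$ has no port, there are no crossings and the record is called empty.
\end{definition}

A walk that arrives at a firm with a single mover goes around the circle and returns the way it came. On a tree, each walk is a depth-first search.\footnote{The rule is the classical one for tracing the faces of an embedded graph. It is a close relative of the cyclic time random walk of Angel (2003).}

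Let $\ell(j,u)$ be the clockwise distance from $(j,u)$ to the next port. For a bounded function $\varphi$ of the record that vanishes on empty records, define the \emph{walk average}
\begin{equation}\label{eq:F}
F(\varphi):=\sum_j\omega_j\int_0^1\varphi\bigl(\text{record from }(j,u)\bigr)\,\ind\{\omega_j\ell(j,u)\le M/N\}\,du .
\end{equation}
The indicator rarely binds and only limits the weight of a single arc between ports. One may average \eqref{eq:F} over any number of independent draws of the ports, and all results about walk averages continue to hold.

\subsection{A sampling result}

We compare the walks with ideal ones that meet fresh movers at every firm. Let $\Lambda$ be the measure $A_{jk}\,du\,du'\,H_{jk}(dy)$ on crossings $(j,u,k,u',y)$.

\begin{definition}[population tree]
Every vertex has a firm label, its own circle, and an entry point on that circle. The root has label $J\sim\omega$ and a uniform entry point. The children of a vertex labeled $j$ are the points of an independent Poisson process whose intensity is $\Lambda$ restricted to first coordinate $j$. The point $(j,u,k,u',y)$ is a mover with oriented wage change $y$. It joins a port at $u$ to a port at the entry point $u'$ of a child labeled $k$.
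\end{definition}

Write $E^\circ$ for expectation under the record of the two walks from the entry point of the root.

\begin{theorem}[path sampling]\label{thm:sample}
Suppose Assumption~\ref{ass} holds and $M\ge c_0^{-1}\log N$. Draw a start $(J,U)$ independently of the data, with $J\sim\omega$ and $U$ uniform. The distribution of its record in the sample is within total variation distance $CM^4r/N$ of the distribution of the record in the population tree.
\end{theorem}

\begin{corollary}[walk averages]\label{cor:F}
Under the same conditions, if $|\varphi|\le1$, then $|EF(\varphi)-E^\circ\varphi|\le CM^4r/N$ and $\sd F(\varphi)\le8M^2/\sqrt N$.
\end{corollary}

The observed network need not resemble a tree. In Example~\ref{ex} the walks return to a large firm at least every second step. They are unlikely to notice, because each visit covers a different short arc of its circle.

\section{The AKM Estimand: The Minimax Rate}\label{sec:minimax}

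Let $\mathcal P_N(d)$ be the set of all $(K,P,\omega,x)$ that satisfy Assumption~\ref{ass} and
\[
\gamma\ge c_0,\qquad r\le N^{1-c_0},\qquad \min_jd_j\ge d .
\]

\begin{theorem}[minimax rate]\label{thm:minimax}
Let $\theta$ be $V$ or $\Gamma$. There are $c,C,N_0>0$, depending only on $c_0$, such that for all $N\ge N_0$ and $2\le d\le\log N$,
\[
\exp\bigl(-C\sqrt{d\log N}\bigr)\ \le\ \inf_{\widehat\theta}\ \sup_{\mathcal P_N(d)}\|\widehat\theta-\theta\|_2\ \le\ \exp\bigl(-c\sqrt{d\log N}\bigr).
\]
The infimum is over all estimators, which may be randomized and may use $K$, $\omega$ and $x$.
\end{theorem}

For fixed $d$, the error falls faster than every power of $1/\log N$ and more slowly than every power of $1/N$. The rate has the same form as the one Wu and Yang (2019) found for the number of species when each is expected to appear at least $d$ times. The analogy is natural, since paths through firms with no observed movers still count toward the population effects of other firms. The lower bound uses only networks like Example~\ref{ex}, with small firms of unequal size.

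The upper bound is attained by an explicit estimator. Set
\[
m:=\lfloor\tfrac14c_0\log N\rfloor,\qquad d':=\min(d,m),\qquad L:=\lfloor\tfrac13\sqrt{d'm}\rfloor,\qquad M:=\lceil c_0^{-1}\log N\rceil .
\]
With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, define coefficients $b_0,\dots,b_m$ by
\[
\sum_{i=0}^mb_iy^i=\frac{\mathsf T_m(ye^{d'/(2m)})}{\mathsf T_m(e^{d'/(2m)})} .
\]
Let $S^+$ and $S^-$ be the scores \eqref{eq:score} of the first $L$ crossings of the two walks. Each of these $2L$ crossings is preceded by a stretch of travel along one circle. Let $\ell_{\max}$ be the length of the longest such stretch, and let $\Xi:=\sum_{i=1}^mb_i\ind\{\ell_{\max}\le i/(2m)\}$, with $\Xi=0$ on empty records. The estimators are
\begin{equation}\label{eq:cheb}
\widehat V:=F(\Xi S^+S^-)-\min\{F(\Xi S^+)^2,L^2\},\qquad \widehat\Gamma:=F\Bigl(\Xi S^+\bigl(x_J-\textstyle\sum_j\omega_jx_j\bigr)\Bigr),
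\end{equation}
where $J$ is the firm of the start. Requiring $\ell_{\max}\le u$ mimics a sample that is a fraction $u$ as large as the actual one. The weights $b_i$ extrapolate from such samples to an infinite one.

\section{The Connected-Set Estimand: Estimation and Inference}\label{sec:rootn}

\subsection{An estimator}

The connected-set estimand needs no extrapolation. \emph{Reduce} each walk by repeatedly deleting any two consecutive crossings of the same mover. This erases its excursions into dead ends. Let $I=1$ if both reduced walks have at least $L$ crossings and begin with different movers, and $I=0$ otherwise. In this section $S^+$ and $S^-$ are the scores of the reduced walks. Define
\[
\widehat V^*:=\frac{F(IS^+S^-)}{F(I)}-\left(\frac{F(IS^+)}{F(I)}\right)^2,\qquad
\widehat\Gamma^*:=\frac{F(Ix_JS^+)}{F(I)}-\frac{F(Ix_J)}{F(I)}\cdot\frac{F(IS^+)}{F(I)},
\]
with $0/0:=0$. These functions of the record are constant between consecutive ports. Each walk average is therefore a sum over $2N$ arcs and takes $O(NM)$ operations once the ports are sorted.

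\begin{theorem}[estimation with bounded mobility]\label{thm:rate}
Suppose Assumption~\ref{ass} holds. There is a constant $C_1$, depending only on $c_0$, such that if $L\ge C_1\gamma^{-1}\log N$ and $M\ge C_1L$, then
\[
\|\widehat\theta^*-\theta^*\|_2\le C\left(\frac{M^4}{\sqrt N}+\frac{M^6r}{N}\right).
\]
\end{theorem}

When $\gamma$ is bounded below, $M$ can be of order $\log N$, and the error is $N^{-1/2}+r/N$ up to logarithms. The estimator thus needs many movers per labor market, but not many movers per firm. The bound holds in finite samples and also allows $\gamma$ to tend to zero.

\medskip\noindent{\bf Example~\ref{ex} (continued).} Once a walk has left its start, it can pass through a small firm with $Z\ge2$ movers by entering with any of the $Z$. A visit to a firm with one mover is erased. Paths through the firm therefore receive weight $Z\ind\{Z\ge2\}$, whose mean $d-de^{-d}$ is the weight of $\alpha^*$ in Proposition~\ref{prop:fail}.

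\subsection{Confidence intervals}

Let $\widehat\theta^*_{-i}$ be the estimator after deleting mover $i$, holding the other ports and the threshold $M/N$ fixed. Set
\[
\widehat\sigma^2:=\frac1N+\sum_{i=1}^N\bigl(\widehat\theta^*-\widehat\theta^*_{-i}\bigr)^2 .
\]

\begin{theorem}[inference]\label{thm:ci}
Consider any sequence of populations and tuning parameters that satisfy the conditions of Theorem~\ref{thm:rate} with a fixed $c_0$, and suppose $M^{10}r/\sqrt N\to0$. Then, for every $\kappa\in(0,1)$,
\[
\liminf_{N\to\infty}\ \Pr\bigl\{|\widehat\theta^*-\theta^*|\le z_{1-\kappa/2}\,\widehat\sigma\bigr\}\ge1-\kappa,
\]
where $z_{1-\kappa/2}$ is the standard normal quantile.
\end{theorem}

The probability accounts for the randomness of the network as well as that of wages. As usual with the jackknife, the interval may be conservative.

\subsection{Comparing the two estimands}

\begin{proposition}[distance between the estimands]\label{prop:close}
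Under Assumption~\ref{ass}, with $d:=\min_jd_j$, we have $|\theta^*-\theta|\le C\gamma^{-1}(1+d)e^{-d}$.
\end{proposition}

As an estimator of the unweighted $\theta$, then, $\widehat\theta^*$ replaces the $1/d$ bias of least squares by an exponentially small one. If $\gamma$ is bounded below and $d\ge\log N$, the difference is $o(N^{-1/2})$, and the proof of Theorem~\ref{thm:ci} shows that its interval is also valid for $\theta$. Combined with Theorem~\ref{thm:minimax}, this shows that for networks with $\gamma\ge c_0$ and $r\le\sqrt N$, order $\log N$ movers per firm are necessary and sufficient to estimate $\theta$ at nearly the root-$N$ rate. For $\theta^*$, two are enough.

\section{Conclusion}

A rejection of the cycle condition affects how firm effects should be estimated as well as how they should be read. It invalidates the usual corrections for limited mobility, and it makes the unweighted AKM estimand as hard to learn as the number of unseen species. The regression on the connected set remains estimable at nearly the parametric rate.

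Our results have limits. They cover two periods, bounded wage changes and a given time trend, and they say nothing when $r$ is of order $N$. We have not matched the constants in Theorem~\ref{thm:minimax}, optimized the logarithmic factors, or studied finite-sample performance. Nor do the results make either estimand causal. That requires selection to average to zero at each firm (see Kwon and Pecenco, 2026, Lemma~2), a condition that can hold when the cycle condition fails.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

We use three standard tools.
\begin{itemize}
\item The Efron--Stein inequality: if $G$ is a function of independent $X_1,\dots,X_N$ and $G_i$ does not depend on $X_i$, then $\var G\le\sum_iE(G-G_i)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem~3.1).
\item The Mecke formula: the expected sum of a nonnegative function over $n$-tuples of distinct points of a Poisson process equals the integral, against the product intensity, of its expectation with those points added (Last and Penrose, 2017, Theorem~4.4).
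\item The martingale central limit theorem: a martingale array is asymptotically standard normal if its increments are bounded by constants tending to zero and their conditional variances have a sum that tends to one in probability (Hall and Heyde, 1980, Corollary~3.1).
\end{itemize}

The chain $Q$ is reversible, with stationary distribution $\pi_j=q_js_j/\sum_kq_ks_k$. We have $c_0^2d_j\le q_js_j\le d_j$ and $\sum_jd_j=2N$. Also $s_j\ge q_j\ge c_0$ and $s_j\ge c_0d_j$. Hence
\begin{equation}\label{eq:basic}
p_j\ge c,\qquad \omega_j+\omega_j^*\le C\pi_j,\qquad \pi_j/d_j\le C/N,\qquad \tr(Q^2)\le r/c_0^2 .
\end{equation}

For a function $G$ of a set $\mathcal X$ of movers with their ports, write $\partial_iG(\mathcal X):=G(\mathcal X)-G(\mathcal X\setminus i)$. Ports are almost surely distinct.

\begin{lemma}[deleting movers]\label{lem:del}
If $|\varphi|\le1$, then for every $\mathcal X$ and $i\in\mathcal X$, the walk average $F=F(\varphi)$ satisfies
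\[
|\partial_iF|\le8M^2/N,\qquad \sum_{i'\ne i}|\partial_{i'}\partial_iF|\le64M^3/N .
\]
\end{lemma}

\begin{proof}
Let $f(z)$ be the integrand of \eqref{eq:F} at the start $z=(j,u)$, and measure starts by $\omega_j\,du$. Call $z$ eligible if its circle has a port and the indicator in \eqref{eq:F} equals one in $\mathcal X$. Deleting movers cannot decrease $\ell$, so other starts contribute zero in every subset of $\mathcal X$. The eligible starts in one arc between consecutive ports have measure at most $M/N$. If neither walk from $z$ crosses $i$, then $\partial_if(z)=0$.

One crossing takes the forward walk from one arc to another. This map is a permutation of the arcs, because the backward walk inverts it. Two arcs end at a port of $i$, so the forward walk crosses $i$ from at most $2M$ starting arcs. The same holds for the backward walk. The eligible starts whose walks cross $i$ therefore have measure at most $4M^2/N$, and
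\begin{equation}\label{eq:first}
\int|\partial_if|\le8M^2/N .
\end{equation}

For the second bound, first take an eligible $z$ whose walks cross $i$. Its walks cross at most $2M$ movers in $\mathcal X$ and at most $2M$ in $\mathcal X\setminus i$, so $\sum_{i'}|\partial_{i'}\partial_if(z)|\le8M$. These starts contribute at most $32M^3/N$.

For any other $z$ we have $\partial_{i'}\partial_if(z)=-\partial_if(z;\mathcal X\setminus i')$. This vanishes unless a walk from $z$ in $\mathcal X\setminus i'$ passes over the position of a port of $i'$ and later reaches a port of $i$. Reverse the piece of that walk between its last such passage and that port of $i$. The result is a walk in $\mathcal X$ that leaves a port of $i$ and crosses $i'$ within $M$ crossings. There are two ports and two directions, so at most $4M$ movers $i'$ qualify. Applying \eqref{eq:first} in $\mathcal X\setminus i'$ to each gives a further $32M^3/N$.
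\end{proof}

The next lemma is a simple variant of the normal approximation for weakly interacting variables in Chatterjee (2008).

\begin{lemma}[normal approximation]\label{lem:clt}
Let $G$ be a symmetric function defined on the subsets of i.i.d.\ variables $X_1,\dots,X_N$. Suppose $|\partial_iG|\le\beta_1$ and $\sum_{i'\ne i}|\partial_{i'}\partial_iG|\le\beta_2$ on every subset. Let $\Sigma:=\sum_i(\partial_iG)^2$. Then
\[
\var G\le E\Sigma\le N\beta_1^2,\qquad \sd\Sigma\le\sqrt N(\beta_1^2+2\beta_1\beta_2).
\]
If $\beta_1^2+\beta_1\beta_2\sqrt N\log N=o(\var G)$, then $(G-EG)/\sd G\xrightarrow{d}\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Both displayed bounds follow from Efron--Stein, the second because $|\partial_i\Sigma|\le\beta_1^2+2\beta_1\beta_2$.

Let $E_i$ denote expectation given $X_1,\dots,X_i$, and put $g_i:=E_i\partial_iG$. The martingale increment $E_iG-E_{i-1}G$ equals $g_i-E_{i-1}g_i$ and is bounded by $2\beta_1$. Let $v_i$ be its variance given $X_1,\dots,X_{i-1}$. For $k<i$, let $g_i^k$ and $v_i^k$ be the same quantities computed after deleting $X_k$. Then
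\[
|v_i-v_i^k|\le4\beta_1E_{i-1}|g_i-g_i^k|\le4\beta_1E_{i-1}|\partial_k\partial_iG|\le\frac{4\beta_1\beta_2}{N-i+1}.
\]
The last step holds because $X_i,\dots,X_N$ are conditionally exchangeable. Efron--Stein gives $\sd v_i\le4\beta_1\beta_2\sqrt N/(N-i+1)$, so $\sd(\sum_iv_i)\le4\beta_1\beta_2\sqrt N(1+\log N)$. Since $E\sum_iv_i=\var G$, the martingale central limit theorem applies.
\end{proof}

Call a vertex of the population tree \emph{infinite} if it has infinitely many descendants. The probabilities of having descendants $n$ generations below are obtained by iterating the equation for $q$ from the vector of ones. They decrease to $q$, so a vertex labeled $j$ is infinite with probability $q_j$. Its infinite children form a Poisson process of mass $s_j$, independent of its finite children. Their ports are uniform and independent of their labels, wage changes and subtrees. Their labels have distribution $Q_{j\cdot}$.

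If the root is infinite, define the \emph{forward ray} by always passing to the first infinite child clockwise from the entry point. Define the \emph{backward ray} counterclockwise.

\begin{lemma}[escape from dead ends]\label{lem:escape}
Condition on the root label $j$, and let $\zeta:=\cosh(c_0/2)>1$.
\begin{enumerate}
\item[(i)] The root has at least two infinite children with probability $p_j$. Given this event, the two rays are independent $Q$-paths from $j$.
\item[(ii)] Outside an event of probability at most $\zeta^{-L}+2^{L+1}\zeta^{-(M-L)/2}$, the variable $I$ of Section~\ref{sec:rootn} is the indicator of the event in (i), and when $I=1$ the reduced walks agree with the rays in their first $L$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the description above. With two or more infinite children, the first and the last are distinct and carry independent labels, wage changes and subtrees.

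For (ii), let $g_j^{(n)}$ be the expectation of $\zeta^{\text{size}}\ind\{\text{height}<n\}$ for a tree with root label $j$. Then $g^{(0)}=0$ and $g_j^{(n+1)}=\zeta\exp\{\sum_kA_{jk}(g_k^{(n)}-1)\}$. If $g_k^{(n)}\le1-q_k/2$ for all $k$, then
\[
g_j^{(n+1)}\le\zeta e^{-s_j/2}\le\cosh(s_j/2)e^{-s_j/2}=1-q_j/2 .
\]
Hence $g_j:=E[\zeta^{\text{size}};\text{finite}]\le1-q_j/2$. In particular, the tree is finite with more than $L$ vertices with probability at most $\zeta^{-L}$. If it has at most $L$ vertices, then $I=0$.

Now suppose the root is infinite. At an infinite vertex labeled $k$, the distance $u$ to the first infinite child has density $s_ke^{-s_ku}/q_k$ on $[0,1]$. Let $n_0$ be the total size of the finite subtrees attached before that child. Then
\[
E[\zeta^{n_0}\mid u]=\exp\Bigl\{u\sum_{k'}A_{kk'}(g_{k'}-1+q_{k'})\Bigr\}\le e^{us_k/2},
\qquad
E\zeta^{n_0}\le\frac{2(1-e^{-s_k/2})}{1-e^{-s_k}}\le2 .
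\]
Moreover, $n_0$ is independent of the label and subtree of that child. The sum $n_L$ of these sizes over the first $L$ vertices of a ray therefore satisfies $E\zeta^{n_L}\le2^L$.

The walk reaches depth $L$ on its ray after $L+2n_L$ crossings. This exceeds $M$ with probability at most $2^L\zeta^{-(M-L)/2}$. Once there, the walk never leaves the infinite subtree below that vertex. A reduced walk in a tree is the path from the root to the final vertex, so its first $L$ steps are those of the ray. The two rays begin with different movers exactly when the root has at least two infinite children.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fail}}

We first record two facts about networks in which small firms are linked only to firms 1 and 2.

First, suppose the wage changes are those of Example~\ref{ex}. Let the flows be $n_0$ between the large firms, and $n_{j1}$ and $n_{j2}$ between them and small firm $j$. Minimizing the sum of squares over the small-firm effects leaves $W(1-h)^2+n_0(\delta-h)^2$, where $h=a_1-a_2$. Thus
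\begin{equation}\label{eq:hub}
h=\frac{W+n_0\delta}{W+n_0},\qquad W:=\sum_j\frac{n_{j1}n_{j2}}{n_{j1}+n_{j2}} .
\end{equation}

Second, recall that $\gamma$ is the largest constant for which
\begin{equation}\label{eq:poincare}
\gamma\min_{b\in\mathbb R}\sum_jd_j(a_j-b)^2\le\tfrac12\sum_{j,k}A_{jk}(a_j-a_k)^2\qquad\text{for all }a .
\end{equation}
Taking $b=a_2$ shows that $\gamma\ge1/2$ if $d_j\le2A_{j2}$ for all $j\ne2$, as holds in Example~\ref{ex}. Also $r\le\operatorname{rank}A$, which is at most 4 for such networks and at most 3 in the example.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We have $q_1,q_2\to1$, and $q_j\to1-e^{-d}$ for small firms. The two population limits follow from \eqref{eq:hub}.

In the sample, let small firm $j$ have $Z_j$ movers. Give each a sign $\epsilon_i$, equal to $+1$ if it links to firm 1 and $-1$ otherwise, and let $\bar\epsilon_j$ be their mean. Then $W=\sum_jZ_j(1-\bar\epsilon_j^2)/4$, and $E[\bar\epsilon_j^2\mid Z_j]=1/Z_j$. The counts at any two small firms converge to independent Poisson variables, with bounded moments. Averages over small firms therefore converge by Chebyshev's inequality. Hence $W/K\xrightarrow{p}(d-1+e^{-d})/4$ and $n_0/K\xrightarrow{p}d$, so $\widehat h:=\widehat\alpha_1-\widehat\alpha_2\xrightarrow{p}h_0$.

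Work on the event that $n_0$ and the number $K'$ of small firms with $Z_j\ge2$ are both of order $N$. These are the retained small firms. The KSS estimator does not depend on how moves are oriented, so take $y_i=\epsilon_i/2$ for movers at small firms. With $\widehat\alpha_1=-\widehat\alpha_2$,
\[
\widehat\alpha_j=\bar\epsilon_j\widehat h/2-\bar y_j=-\bar\epsilon_j(1-\widehat h)/2 .
\]
The plug-in variance thus converges to $\frac14(1-h_0)^2E[1/Z\mid Z\ge2]$.

Uniformly in $i$, we have $\partial\widehat h/\partial y_i=O(1/N)$ and $\widehat h_{-i}=\widehat h+O(1/N)$. Hence $B_{ii}=1/(K'Z_j^2)+O(N^{-2})$ for a mover at small firm $j$, and $B_{ii}=O(N^{-2})$ for the others. The leave-out residual at a small firm is $(\epsilon_i-\bar\epsilon_{j,-i})(1-\widehat h_{-i})/2$. Summing over the movers of $j$ gives $\sum_i(1-\epsilon_i\bar\epsilon_{j,-i})=Z_j^2(1-\bar\epsilon_j^2)/(Z_j-1)$. The correction is therefore
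\[
\frac{1-\widehat h}{4K'}\sum_{j:Z_j\ge2}\frac{1-\bar\epsilon_j^2}{Z_j-1}+O(1/N)\ \xrightarrow{p}\ \tfrac14(1-h_0)E[1/Z\mid Z\ge2].
\]
Subtracting it from the plug-in limit completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:paths}}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The normal equations say that $\sum_kR_{jk}\mu_{jk}=(Ra-a)_j$. Hence $Ey_t=(R^ta-R^{t-1}a)_j$. Summing with the weights in \eqref{eq:score} gives $a^L=a-\bar R^La$, where $\bar R:=(\mathrm{Id}+R)/2$.

The chain $T$ has spectral gap $\gamma$. The chain $Q$ has gap at least $c_0^2\gamma$, by \eqref{eq:poincare}, $q_jq_k\ge c_0^2$ and $q_js_j\le d_j$. Let $\|\cdot\|$ be the $L^2$ norm under the stationary distribution of $R$, and center $a$ under that distribution. Since $|Ra-a|\le1$, we have $\|a\|\le C/\gamma$. The eigenvalues of $\bar R$ are nonnegative, so $\|\bar R^La\|\le e^{-c\gamma L}\|a\|$. By Assumption~\ref{ass}(iv) and \eqref{eq:basic}, $\nu$ is at most $C$ times the stationary distribution. The Cauchy--Schwarz inequality gives the result.
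\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We may assume $N\ge12M$, since the bound is otherwise trivial.

{\bf Step 1: Comparing densities.} In the tree, the two walks together sweep a closed arc on the circle of each visited vertex $v$. The arc contains the entry point. Let $\ell_v$ be its length and $j_v$ the label of $v$. For an empty record, take the whole circle of the root. Put $\tau:=\sum_vd_{j_v}\ell_v$. Call a tree record \emph{clean} if the arcs of distinct vertices with the same label are disjoint when placed on that firm's circle.

Fix the start and the pattern that specifies which crossings repeat which earlier mover. The record is then given by its $n\le2M$ distinct movers $e_1,\dots,e_n$, in order of first use and oriented away from the root. It occurs in the tree exactly when these movers are present and no other has a port in a swept arc. By the Mecke formula, its density with respect to $\Lambda^{\otimes n}$ is $e^{-\tau}$.

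The same computation for the intensity $\Lambda/2$ shows that $E^\circ[2^{-n}e^{\tau/2}]=1$. Therefore
\begin{equation}\label{eq:tau}
{\Pr}^\circ\{\tau>6M\}\le4^Me^{-3M}\le1/N .
\end{equation}

A clean record occurs in the sample under the same two conditions. Indeed, each port of $e_1,\dots,e_n$ lies in the arc of its own vertex, so by cleanness it lies in no other swept arc. A random mover has a port in a swept arc with probability at most $\tau/N$. If $\tau\le6M$, the sample density of the record is thus at least
\[
\frac{N(N-1)\cdots(N-n+1)}{N^n}\Bigl(1-\frac\tau N\Bigr)^N\ge\Bigl(1-\frac{n^2}{2N}\Bigr)e^{-\tau-\tau^2/N}\ge\Bigl(1-\frac{38M^2}N\Bigr)e^{-\tau}.
\]
With \eqref{eq:tau}, the total variation distance is at most $CM^2/N+{\Pr}^\circ\{\text{not clean},\ \tau\le6M\}$.

{\bf Step 2: Overlapping arcs.} Describe the tree by measuring all positions on each circle from its entry point. This description determines the visited vertices, the lengths $\ell_v$ and $\tau$. Given it, the entry points are independent and uniform. Two arcs then intersect with probability at most $\ell_v+\ell_w$. If $\tau\le6M$, then $\ell_v\le6M/d_{j_v}$. Hence
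\begin{equation}\label{eq:pairs}
{\Pr}^\circ\{\text{not clean},\ \tau\le6M\}\le6M\sum_k\frac{E^\circ n_k}{d_k},
\end{equation}
where $n_k$ counts ordered pairs of distinct visited vertices that are both labeled $k$.

{\bf Step 3: Counting pairs.} Call a child \emph{open} in a given direction if no infinite sibling precedes it in that direction from the parent's entry point. A walk never returns from an infinite child. So every visited vertex has depth at most $M$ and is reached from the root through children that are all open in the direction of the walk.

A vertex labeled $j$ has, in expectation,
\[
A_{jk}\int_0^1e^{-s_ju}\,du=Q_{jk}\,q_j/q_k
\]
open children labeled $k$. The expected number of ordered pairs of distinct children labeled $k$ and $k'$, each open in a prescribed direction, is at most
\[
A_{jk}A_{jk'}\int_0^\infty\!\!\int_0^\infty e^{-s_j\max(u,u')}\,du\,du'=2Q_{jk}Q_{jk'}/(q_kq_{k'}).
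\]
In this bound we require only that no \emph{third} child precedes either of them and is infinite. All the conditions used thus concern subtrees off the paths to the two vertices, and by the Mecke formula the factors multiply along those paths.

Consider pairs whose last common ancestor has depth $l_0$, and which lie $l_1$ and $l_2$ generations below it, with $l_1+l_2\ge1$. The ratios of $q$'s telescope. For each of the four choices of directions, the expected number of such pairs labeled $k$ is at most
\[
2c_0^{-3}\sum_{j,j'}\omega_j(Q^{l_0})_{jj'}(Q^{l_1})_{j'k}(Q^{l_2})_{j'k}\le C\pi_k(Q^{l_1+l_2})_{kk},
\]
by \eqref{eq:basic}, stationarity and reversibility. Dividing by $d_k$ and summing over $k$ gives at most $C\tr(Q^{l_1+l_2})/N$. Now $\tr Q=0$, and $\tr(Q^l)\le\tr(Q^2)\le Cr$ for $l\ge2$. There are at most $(M+1)^3$ triples $(l_0,l_1,l_2)$. So \eqref{eq:pairs} is at most $CM^4r/N$, and the theorem follows because $r\ge1$.
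\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:F}]
The indicator in \eqref{eq:F} is a function of the record. In the tree, it is zero on a nonempty record with probability at most $\sum_{j:\omega_j>0}\omega_j\exp\{-d_jM/(N\omega_j)\}\le e^{-c_0M}\le1/N$. Theorem~\ref{thm:sample} now gives the first bound. Lemmas~\ref{lem:del} and~\ref{lem:clt} give the second.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
{\bf Step 1: The polynomial.} By the recurrence $\mathsf T_{m+1}(y)=2y\mathsf T_m(y)-\mathsf T_{m-1}(y)$, the absolute coefficients of $\mathsf T_m$ sum to at most $(1+\sqrt2)^m$. Since $d'\le m$,
\[
|\Xi|\le\sum_i|b_i|\le(1+\sqrt2)^me^{m/2}\le4^m\le N^{0.35c_0}.
\]
Next, $e^{d'/(2m)}\ge\cosh\sqrt{d'/m}$, so $\mathsf T_m(e^{d'/(2m)})\ge\cosh\sqrt{d'm}\ge e^{3L}/2$. As $|\mathsf T_m|\le1$ on $[0,1]$,
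\begin{equation}\label{eq:poly}
\sum_{i=0}^mb_i=1,\qquad \Bigl|\sum_{i=0}^mb_ie^{-\xi i/(2m)}\Bigr|\le2e^{-3L}\quad\text{for all }\xi\ge d'.
\end{equation}

{\bf Step 2: Extrapolation.} Let $\varphi$ be $S^+$, $S^+S^-$ or $S^+(x_J-\sum_j\omega_jx_j)$, so that $|\varphi|\le2L^2$. Let $E_T$ denote expectation for two independent $T$-paths from $J\sim\omega$.

Fix $u\in[0,1/2]$. At a tree vertex labeled $j$, the first child in a given direction lies within distance $u$ and has label $k$ with probability $(1-e^{-ud_j})T_{jk}$. At the root, the two directions use arcs with disjoint interiors. On $\{\ell_{\max}\le u\}$ neither walk turns back in its first $L$ crossings. Therefore
\[
E^\circ[\ind\{\ell_{\max}\le u\}\varphi]=E_T\Bigl[\varphi\prod_{t=1}^{2L}(1-e^{-ud_{j_t}})\Bigr],
\]
where $j_1,\dots,j_{2L}$ are the firms from which the $2L$ steps depart. Expanding the product gives 1 plus fewer than $4^L$ terms $\pm e^{-u\xi}$ with $\xi\ge d'$. Set $u=i/(2m)$, multiply by $b_i$, and sum over $i=0,\dots,m$. By \eqref{eq:poly},
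\[
|E^\circ[\Xi\varphi]-E_T\varphi|\le4L^2\,4^Le^{-3L}\le4L^2e^{-L}.
\]

{\bf Step 3: Combining the errors.} For large $N$, Corollary~\ref{cor:F} gives
\[
\|F(\Xi\varphi)-E^\circ[\Xi\varphi]\|_2\le CL^2N^{0.35c_0}\bigl(M^2N^{-1/2}+M^4N^{-c_0}\bigr)\le N^{-c_0/2}.
\]
Replacing each $F(\Xi\varphi)$ in \eqref{eq:cheb} by $E_T\varphi$ yields $\var_\omega(\alpha^L)$ and $\cov_\omega(x,\alpha^L)$. The map $y\mapsto\min(y^2,L^2)$ is $2L$-Lipschitz. With Lemma~\ref{lem:rep},
\[
\|\widehat\theta-\theta\|_2\le CL^3\bigl(e^{-L}+N^{-c_0/2}\bigr)+Ce^{-cL}.
\]
The claim follows because $c\sqrt{d\log N}\le L\le\sqrt{d\log N}\le\log N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
We use two priors with matching moments, as in Wu and Yang (2019).

{\bf Step 1: A family of populations.} Let $\lambda:=24\log N$, and take $n:=\lfloor N/\lambda\rfloor$ small firms with sizes $\xi_j\in[6d,\lambda]$. Use the wage changes of Example~\ref{ex} with $\delta=1/2$. Let $P$ be proportional to the flows
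\[
n_0=2N,\qquad n_{j1}=3d,\qquad n_{j2}=\xi_j-3d .
\]
Put $\omega_1=\omega_2=1/2$, $x_1=1$ and $x_2=-1$.

The total flow lies in $[2N,3N]$, so $d_j\ge2d$ at small firms and $d_j\ge2N/3$ at large ones. Also $d_j\le2A_{j2}$ for $j\ne2$, so $\gamma\ge1/2$, and $r\le4$. For large $N$, every member of the family is therefore in $\mathcal P_N(d)$. By \eqref{eq:hub},
\[
\Gamma=\frac h2,\qquad V=\frac{h^2}4,\qquad h=1-\frac N{W+2N},\qquad W=\sum_j\Bigl(3d-\frac{9d^2}{\xi_j}\Bigr)\in[0,N].
\]
Both targets increase in $W$ with slope at least $c/N$.

{\bf Step 2: Two priors.} In this proof let $m:=\lceil2e^2\lambda\rceil$. Draw the $\xi_j$ independently as
\[
\xi=\tfrac12(\lambda+6d)-\tfrac12(\lambda-6d)\cos\vartheta .
\]
Under the first prior, $\vartheta$ is uniform on the even multiples of $\pi/m$ in $[0,2\pi)$. Under the second it is uniform on the odd multiples. The mean of $\cos l\vartheta$ is zero under both unless $m$ divides $l$, in which case it is $1$ and $(-1)^{l/m}$ respectively. So the first $m-1$ moments of $\xi$ agree.

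The Poisson kernel expansion gives
\[
\frac1\xi=\frac1{\sqrt{6d\lambda}}\Bigl(1+2\sum_{l\ge1}\rho^l\cos l\vartheta\Bigr),\qquad \rho:=\frac{\sqrt\lambda-\sqrt{6d}}{\sqrt\lambda+\sqrt{6d}} .
\]
The two means of $1/\xi$ thus differ by at least $4\rho^m/\lambda$, and those of $W$ by at least $cN\rho^m/\lambda^2$. Since $6d/\lambda\le1/4$,
\[
\rho^m\ge\exp\bigl(-3m\sqrt{6d/\lambda}\bigr)\ge\exp\bigl(-C_2\sqrt{d\log N}\bigr)
\]
for an absolute constant $C_2$. Under each prior, $\sd W\le3d\sqrt n\le\sqrt{N\lambda}$.

Suppose that $C_2\sqrt{d\log N}\le\frac14\log N$. Then $\rho^m\ge N^{-1/4}$, and this standard deviation is negligible relative to the difference in means. With probability tending to one uniformly in $d$, the two priors put $\theta$ in sets separated by
\[
\Delta:=c\rho^m/\lambda^2\ge\exp\bigl(-C\sqrt{d\log N}\bigr).
\]

{\bf Step 3: The priors cannot be distinguished.} Suppose one observes independent Poisson counts with means $n_0$, $n_{j1}$ and $n_{j2}$. Their total is at least $N$ with probability tending to one. Choosing $N$ of these movers at random and tossing coins for their directions then yields a sample from $P$.

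Only the counts with means $\xi_j-3d\in[0,\lambda]$ depend on the prior. The $m$th derivative of the Poisson mass function with respect to its mean has $\ell^1$ norm at most $2^m$. By Taylor's theorem and the matching moments, the two mixtures for one firm are within total variation distance
\[
(2\lambda)^m/m!\le(2e\lambda/m)^m\le e^{-m}\le N^{-2}.
\]
The two distributions of all the counts are therefore within $1/N$. An estimator with worst-case error below $\Delta/10$ would identify the prior with error probability at most $1/25+o(1)$ under each, which is impossible.

{\bf Step 4: Large $d$.} If $C_2\sqrt{d\log N}>\frac14\log N$, a lower bound of $cN^{-1/2}$ suffices. Take only firms 1 and 2, with all moves from 2 to 1. Let $Y=\pm1$ have mean $1/2$ or $1/2+N^{-1/2}$. Both populations lie in $\mathcal P_N(d)$, their targets differ by at least $cN^{-1/2}$, and the Kullback--Leibler divergence between the samples is bounded. Le Cam's two-point argument gives the bound.
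\end{proof}

\subsection{Proofs for Section~\ref{sec:rootn}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mathbf F=(F_0,\dots,F_4)$ be the walk averages of
\[
I\cdot\bigl(1,\ S^+/L,\ S^+S^-/L^2,\ x_J,\ x_JS^+/L\bigr).
\]
With $a_j$ the mean score of a $Q$-path from $j$, let
\[
\mathbf f=(f_0,\dots,f_4):=\sum_j\omega_jp_j\bigl(1,\ a_j/L,\ a_j^2/L^2,\ x_j,\ x_ja_j/L\bigr).
\]
Since $\gamma\le2$, we can choose $C_1$ so that $M\ge c_0^{-1}\log N$, the probability in Lemma~\ref{lem:escape}(ii) is at most $C/N$, and the bound in Lemma~\ref{lem:rep} is at most $CL^2/N$. Lemma~\ref{lem:escape} and Corollary~\ref{cor:F} then give, for each coordinate $l$,
\begin{equation}\label{eq:moments}
|EF_l-f_l|\le CM^4r/N,\qquad \sd F_l\le8M^2/\sqrt N .
\end{equation}

Write $\widehat\theta^*=g(\mathbf F)$. Then $g(\mathbf f)$ is $\var_{\omega^*}(a)$ or $\cov_{\omega^*}(x,a)$, which is within $CL^2/N$ of $\theta^*$. We have $f_0\ge c$ by \eqref{eq:basic}, and $|F_l|\le F_0$. Hence
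\[
\left|\frac{F_l}{F_0}-\frac{f_l}{f_0}\right|\le\frac{|F_l-f_l|+|F_0-f_0|}{f_0},
\]
including when $F_0=0$. All these ratios lie in $[-1,1]$, so $|g(\mathbf F)-g(\mathbf f)|\le CL^2\sum_l|F_l-f_l|$. The theorem follows from \eqref{eq:moments} and $L\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Keep the preceding notation. Since $r\ge1$, we have $M^{10}=o(\sqrt N)$.

{\bf Step 1: Linearization.} On the convex subset of $[-1,1]^5$ where the first coordinate is at least $f_0/2$, the first two derivatives of $g$ are $O(L^2)$. By \eqref{eq:moments} and Lemma~\ref{lem:del}, this set contains $E\mathbf F$, $\mathbf F$ and all leave-one-out versions of $\mathbf F$ with probability tending to one. Let $G:=\nabla g(E\mathbf F)'\mathbf F$. Then
\[
\widehat\theta^*-\theta^*=G-EG+O_p(M^6r/N)=G-EG+o_p(N^{-1/2}).
\]
By Lemma~\ref{lem:del}, $G$ satisfies the difference bounds of Lemma~\ref{lem:clt} with $\beta_1=CM^4/N$ and $\beta_2=CM^5/N$.

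{\bf Step 2: The variance estimator.} Uniformly in $i$, we have $\partial_i\widehat\theta^*=\partial_iG+O_p(M^6N^{-3/2})$. Therefore $\sum_i(\partial_i\widehat\theta^*)^2=\Sigma+O_p(M^{10}N^{-3/2})$. Lemma~\ref{lem:clt} gives $\sd\Sigma=O(M^9N^{-3/2})$ and $E\Sigma\ge\var G$. Hence
\[
N\widehat\sigma^2\ge1+N\var G+o_p(1).
\]

{\bf Step 3: Coverage.} It suffices to consider subsequences along which $N\var G$ has a limit in $[0,\infty]$. If the limit is zero, then $(\widehat\theta^*-\theta^*)/\widehat\sigma\xrightarrow{p}0$, and the coverage tends to one. Otherwise, since $\log N\le M$,
\[
\beta_1^2+\beta_1\beta_2\sqrt N\log N=O(M^{10}N^{-3/2})=o(\var G).
\]
Lemma~\ref{lem:clt} then shows that $(\widehat\theta^*-\theta^*)/\sd G$ is asymptotically standard normal. By Step 2, $\widehat\sigma\ge\sd G$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
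Let $\eta:=\max_j(1-p_j)$, which is at least $\max_j(1-q_j)$. From $s_k\ge c_0d$ we get $q_k\ge1-e^{-c_0d}$, and then $s_j\ge d(1-e^{-c_0d})\ge d-1/c_0$. Hence $\eta\le C(1+d)e^{-d}$.

For arrays indexed by pairs of firms, use the inner product with weights $A_{jk}/(2N)$, and write $(\nabla a)_{jk}:=a_k-a_j$. By Assumption~\ref{ass}(iv) and \eqref{eq:poincare}, $\var_\omega(a)\le\|\nabla a\|^2/(c_0\gamma)$ for every $a$. As $\nabla\alpha$ is an orthogonal projection of $\mu$, both $\|\nabla\alpha\|$ and $\|\mu-\nabla\alpha\|$ are at most one.

Let $v:=\alpha^*-\alpha$ and $w_{jk}:=q_jq_k$. The two sets of normal equations give
\[
c_0^2\|\nabla v\|^2\le\langle w\nabla v,\nabla v\rangle=\langle w(\mu-\nabla\alpha),\nabla v\rangle=\langle(w-1)(\mu-\nabla\alpha),\nabla v\rangle\le2\eta\|\nabla v\| .
\]
Thus $\var_\omega(v)\le C\eta^2/\gamma$, while $\var_\omega(\alpha)$ and $\var_\omega(\alpha^*)$ are at most $C/\gamma$. Replacing $\alpha$ by $\alpha^*$ therefore changes either target by at most $C\eta/\gamma$. So does replacing $\omega$ by $\omega^*$, because $|\omega_j^*-\omega_j|\le C\eta\omega_j$.
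\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abowd, J.~M., Kramarz, F. and Margolis, D.~N. (1999). High wage workers and high wage firms. \emph{Econometrica} 67, 251--333.

Andrews, M.~J., Gill, L., Schank, T. and Upward, R. (2008). High wage workers and low wage firms: Negative assortative matching or limited mobility bias? \emph{Journal of the Royal Statistical Society A} 171, 673--697.

Angel, O. (2003). Random infinite permutations and the cyclic time random walk. \emph{Discrete Mathematics and Theoretical Computer Science Proceedings} AC, 9--16.

Bollob\'as, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures and Algorithms} 31, 3--122.

Bonhomme, S., Holzheu, K., Lamadon, T., Manresa, E., Mogstad, M. and Setzler, B. (2023). How much should we trust estimates of firm effects and worker sorting? \emph{Journal of Labor Economics} 41, 291--322.

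Bonhomme, S., Lamadon, T. and Manresa, E. (2019). A distributional framework for matched employer employee data. \emph{Econometrica} 87, 699--739.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chang, W., Kuchibhotla, A.~K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: Beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.

Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

He, J. and Robin, J.-M. (2026). Ridge estimation of high dimensional two-way fixed effect regression. arXiv:2601.04101.

Huang, X., Lamadon, T., Mogstad, M., Shaikh, A.~M. and Wilhelm, D. (2026). Do firm effects add up? arXiv:2611.35915.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

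Kline, P. (2024). Firm wage effects. \emph{Handbook of Labor Economics} 5, 115--181.

Kline, P. (2025). Branching fixed effects: A proposal for communicating uncertainty. arXiv:2512.08101.

Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kwon, S. and Pecenco, M. (2026). AKM when mobility may be endogenous. arXiv:2612.39980.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Riordan, O. (2008). The $k$-core and branching processes. \emph{Combinatorics, Probability and Computing} 17, 111--136.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

\endgroup
\end{document}
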